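# Neighborliness of Simplices under Fast Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be the standard simplex in $\mathbb R^n$, and let $B$ be any $d\times n$ matrix of rank $d$, where $d/n\to\delta\in(0,1)$. Donoho and Tanner proved that a uniformly random projection of $T$ to $\mathbb R^d$ typically keeps every face of dimension at most $\rho d$, for $\rho<\rho_N(\delta)$. We prove the same for
$$A=B\,H\Sigma_L\cdots H\Sigma_1 .$$
Here $H$ is a Hadamard matrix, a discrete cosine matrix, or any orthogonal matrix with entries $O(n^{-1/2})$. The $\Sigma_\ell$ are independent random signed permutations, and $L$ is a sufficiently large constant. With a fast transform for $H$ and a selection of coordinates for $B$, applying $A$ takes $O(n\log n)$ operations.

The result holds for every $\rho$ below the best possible constant $\rho_*(\delta)\ge\rho_N(\delta)$ for uniform projections. We also prove a matching upper bound on neighborliness, and a stability estimate when $B$ has orthonormal rows. We do not evaluate $\rho_*$. The required $L$ depends on $\delta$, $\rho$ and the bound on the entries of $H$, and is not explicit.

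**Key Words and Phrases:** Neighborly Polytopes. Strong Threshold. Universality. Randomized Hadamard Transform. Uncertainty Principle.

## 1 Introduction

Let $T=T^{n-1}$ be the convex hull of the coordinate vectors of $\mathbb R^n$, and let $A$ be a $d\times n$ matrix. Affentranger and Schneider [1] and Vershik and Sporyshev [24] counted the faces of $AT$ for a uniformly distributed orthoprojector $A$. Building on their formulas, Donoho and Tanner [11] found a function $\rho_N(\delta)>0$ such that, for $d/n\to\delta$ and $\rho<\rho_N(\delta)$,
$$\mathrm{Prob}\{f_\ell(AT)=f_\ell(T),\ \ell=0,\dots,\lfloor\rho d\rfloor\}\to1. \tag{1.1}$$
Here $f_\ell$ is the number of $\ell$-dimensional faces. Their proof uses angle sums, and so relies on the rotation invariance of $A$. We show that a bounded number of fast transforms can take the place of that invariance, with no loss in the threshold.

### 1.1 Structured Projections

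A uniform projector takes order $n^2$ operations to store or apply. Two lines of work address its replacement.

- *Universality.* Experiments [12] find the Gaussian recovery transition in many other ensembles. There are proofs for matrices with independent entries [6, 21], and universality results for regularized regression with structured matrices [13]. The latter treat one typical signal. In contrast, (1.1) concerns exponentially many faces at once.

- *Fast matrices with uniform guarantees.* Randomized Hadamard transforms were introduced for dimension reduction in [2]. The restricted isometry bounds for subsampled transforms lose logarithmic factors [15]. The constructions of [3, 16] remove these factors, and run in time $O(n\log n)$ for sparsity up to roughly $\sqrt n$. Expander matrices [7] reach sparsity proportional to $n$, by arguments that do not give the constant $\rho_N$.

Some loss is real for the simplest fast projections. Let $H$ be the Walsh–Hadamard matrix, with rows indexed by a vector space over $\mathbb F_2$. Let $A$ consist of any $d\sim\delta n$ rows of $H\Sigma$, where $\Sigma$ is a signed permutation. For fixed $s$ and large $n$, the omitted indices contain two parallel affine subspaces of dimension $s$. Their indicators give two independent kernel vectors with a common support of size $n/2^s$. Some nonzero combination of these has coordinate sum zero, so (1.1) fails for every $\rho>0$. Subspace obstructions of this kind are well known; compare [8].

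We therefore iterate. Fix $K\ge1$ and let $H=H_n$ be orthogonal with
$$|H_{ij}|\le K/\sqrt n\quad\text{for all }i,j. \tag{1.2}$$
Hadamard matrices have $K=1$. The discrete cosine matrix exists for every $n$ and has $K=\sqrt2$. Let $\Sigma_1,\Sigma_2,\dots$ be independent uniform signed permutation matrices, and put
$$U_0=I,\qquad U_\ell=H\Sigma_\ell\, U_{\ell-1}.$$
Anderson and Farrell [5] showed that products of this type can replace uniform rotations in asymptotic freeness.

### 1.2 Neighborliness

Write $\mathbf 1$ for the vector of ones and $|\cdot|$ for the Euclidean norm. For $d\le n-2$, let $\nu(A)$ be the largest $k$ such that every nonzero $y\in\ker A\cap\mathbf 1^\perp$ has more than $k$ positive entries. By the usual description of faces through affine dependences [14], the following are equivalent:

- $\nu(A)\ge k$;
- every set of at most $k$ columns of $A$ is affinely independent, and some affine function vanishes on it and is positive on the other columns;
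- $f_\ell(AT)=f_\ell(T)$ for $0\le\ell<k$.

**Definition 1.** Let $\nu_*(d,n)$ be the smallest median of $\nu(A)$ for a uniform $d\times n$ orthoprojector $A$. Set
$$\rho_*(\delta)=\liminf_{n\to\infty}\frac{\nu_*(\lfloor\delta n\rfloor,n)}{\delta n}.$$

For uniform projectors, (1.1) cannot hold with $d=\lfloor\delta n\rfloor$ and $\rho>\rho_*(\delta)$. The theorem of [11] gives $\rho_*\ge\rho_N$.

By Gale duality, computing $\rho_*$ is a ground-state problem for a spherical perceptron. Free-energy formulas for Gaussian perceptrons have recently appeared [9, 20]. We do not use them, and our arguments do not need the value of $\rho_*$.

### 1.3 Asymptotic Analysis

Throughout, $H$ obeys (1.2) and $d/n\to\delta\in(0,1)$. The dimension $n$ may run through any sequence on which $H_n$ is given. "With high probability" means with probability tending to one.

**Theorem 1 (Main Result).** *Let $0<\rho<\rho_*(\delta)$; in particular, any positive $\rho<\rho_N(\delta)$ is allowed. There are $L_0=L_0(\delta,\rho,K)$ and $\tau=\tau(\delta,\rho)>0$ with the following property. For every $L\ge L_0$ and every sequence of deterministic $d\times n$ matrices $B$ of rank $d$, the matrix $A=BU_L$ obeys (1.1).*

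*If $B$ has orthonormal rows, then with high probability*
$$|Ax-Ax_0|\ge\tau|x-x_0| \tag{1.3}$$
*for all $x\in T$ and all $x_0$ in the $\lfloor\rho d\rfloor$-skeleton of $T$.*

Since the sequence $B$ is arbitrary, the convergence is uniform in $B$. Hence $B$ may also be random and independent of $U_L$. A uniform $B$ gives back the model of [11].

Specially chosen matrices can be more neighborly. For example, low-frequency Fourier rows give cyclic polytopes. These do not obey (1.3) with $\tau$ independent of $n$, since they nearly annihilate vectors of alternating binomial coefficients.

The comparison with uniform projections holds in both directions.

**Theorem 2.** *Let $0<\varepsilon<\frac12\min(\delta,1-\delta)$. There is $L_0=L_0(\delta,\varepsilon,K)$ such that, for $L\ge L_0$ and $B$ of rank $d$ as above, with high probability*
$$\nu_*(d-\lceil\varepsilon n\rceil,n)\ \le\ \nu(BU_L)\ \le\ \nu_*(d+\lceil\varepsilon n\rceil,n)+\varepsilon n .$$

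To our knowledge, these are the first results showing that a fast randomized transform has the strong threshold of the uniform model, in the limit of many rounds.

### 1.4 Comparison with Uniform Rotations

Both theorems come from a statement that does not involve the simplex. For a nonempty set $\mathcal X$ of pairs of unit vectors in $\mathbb R^n$, put
$$M(V)=\sup_{(u,v)\in\mathcal X}u^\top Vv .$$
Let $Q$ be uniform on $O(n)$.

**Theorem 3.** *For every $\varepsilon>0$ there is $L_0=L_0(\varepsilon,K)$ such that*
$$\mathrm{Prob}\{|M(U_L)-\mathbb E M(Q)|>\varepsilon\}\to0,$$
*uniformly over $L\ge L_0$, over $H$ obeying (1.2), and over deterministic sets $\mathcal X$.*

No convexity or symmetry is required of $\mathcal X$.

### 1.5 Applications

In this subsection $B$ has orthonormal rows and $A=BU_L$.

#### 1.5.1 Recovery of Sparse Probability Vectors

**Corollary 1.1.** *Under the hypotheses of Theorem 1, the following holds with high probability. For every $x_0\in T$ with at most $\rho d$ nonzeros and every $e\in\mathbb R^d$, each minimizer $\hat x$ of $|Ax-(Ax_0+e)|$ over $x\in T$ obeys $|\hat x-x_0|\le2|e|/\tau$.*

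Indeed, $|A\hat x-Ax_0|\le2|e|$, and (1.3) applies.

#### 1.5.2 Restricted Isometries

**Corollary 1.2.** *Let $\varepsilon>0$ and $L\ge L_0(\varepsilon,K)$. For any deterministic nonempty sets $\mathcal Y$ of unit vectors, with high probability both $\sup_{\mathcal Y}|Ay|^2$ and $\inf_{\mathcal Y}|Ay|^2$ are within $\varepsilon$ of their expected values under a uniform projector.*

To see this, apply Theorem 3 with $v\in\mathcal Y$ and with $u$ in the row space of $B$, or in $\ker B$. Then use the concentration of $M(Q)$ recalled in Section 2.3. Taking $\mathcal Y$ to be the sparse unit vectors gives restricted isometries of order proportional to $n$, with multiplication time $O(n\log n)$ when $H$ is a fast transform and $B$ selects coordinates.

### 1.6 Contents

Section 2 deduces Theorems 1 and 2 from Theorem 3. Section 3 shows that every vector, even one chosen after seeing the $\Sigma_\ell$, has nearly Gaussian coordinates in most rounds. Section 4 uses this to prove Theorem 3. The standard concentration inequalities quoted below are in [18, 19].

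## 2 Projections of Simplices

We assume Theorem 3 in this section. It compares continuous quantities, whereas $\nu$ counts signs. The main task is thus to show that a small change of dimension makes sign conditions robust.

### 2.1 Continuity of the Threshold

**Lemma 2.1.** *The function $\kappa(\delta)=\delta\rho_*(\delta)$ is nondecreasing and continuous on $(0,1)$.*

*Proof.* Adding rows shrinks the kernel, so $\nu_*(d,n)$ is nondecreasing in $d$.

Put $m=n-d-1$. For uniform $A$, the space $\ker A\cap\mathbf 1^\perp$ is distributed as the span of the centered columns of an $n\times m$ standard Gaussian matrix. Take a standard Gaussian matrix $\Gamma$ of size $(n+j)\times(m+1)$, which models the parameters $(d+j-1,n+j)$. Let $g$ be the mean of its last $j$ rows minus the mean of its first $n$ rows.

For $w\perp g$, the mean of $\Gamma w$ equals the mean of its first $n$ entries. Also, $g$ is independent of the centered first $n$ rows. So the centered vectors $\Gamma w$ with $w\perp g$, restricted to their first $n$ entries, form a copy of the space for $(d,n)$. Therefore
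$$\nu_*(d+j-1,n+j)\le\nu_*(d,n)+j .$$
For $\delta<\delta'$, take $j=\lceil an\rceil$ with $a>(\delta'-\delta)/(1-\delta')$. This gives $\kappa(\delta')\le\kappa(\delta)+a$. ∎

### 2.2 Margins from Extra Dimensions

**Lemma 2.2.** *For $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $E$ is a uniform $m$-dimensional subspace of $\mathbb R^n$, then with high probability every unit vector of $E+\mathbb R\mathbf 1$ has fewer than $m+\varepsilon n$ entries of modulus at most $c/\sqrt n$.*

*Proof.* We may assume $m+\varepsilon n\le n$. Let $E$ be the range of an $n\times m$ standard Gaussian matrix $\Gamma$. With high probability $\|\Gamma\|\le3\sqrt n$, and we work on this event. Consider sets $I$ of $\lceil m+\varepsilon n\rceil$ indices and unit vectors $(w,s)\in\mathbb R^m\times\mathbb R$.

If $|w|\le\sqrt\varepsilon/10$, then $|(\Gamma w+s\mathbf 1)_I|\ge\sqrt{\varepsilon n}/2$. For any other fixed $(w,s)$,
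$$\mathrm{Prob}\{|(\Gamma w+s\mathbf 1)_I|\le5\gamma\sqrt n\}\le(C_\varepsilon\gamma)^{|I|}.$$
Sum this over at most $2^n$ sets $I$ and over a $\gamma$-net of at most $(3/\gamma)^{m+1}$ such vectors. For small $\gamma=\gamma(\varepsilon)$ the sum tends to zero.

Hence with high probability $|(\Gamma w+s\mathbf 1)_I|\ge\gamma\sqrt n$ for all $I$ and all unit $(w,s)$. Since $|\Gamma w+s\mathbf 1|\le4\sqrt n$, we may take $c=\gamma/5$. ∎

Let $A_d$ consist of the first $d$ rows of $Q$. Let $\mathcal K_k$ be the set of unit vectors in $\mathbf 1^\perp$ with at most $k$ positive entries. Let $\mathcal K_k^\tau$ be the subset with at most $k$ entries greater than $-\tau/\sqrt n$.

**Lemma 2.3.** *For $\varepsilon\in(0,1)$ there is $\tau>0$ such that, if $d+\varepsilon n\le d'\le n-2$, then with high probability the following hold for all $k$.*

*(a) If $\nu(A_d)\ge k$, then $|A_{d'}y|\ge\tau$ for all $y\in\mathcal K_k$.*

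*(b) If $\nu(A_{d'})<k$, then $\ker A_d$ meets $\mathcal K_k^\tau$.*

*Proof.* Let $E$ be the row space of $A_d$. Apply Lemma 2.2, with $\varepsilon/3$, to $E$ and to $\ker A_{d'}$. Any unit vectors $x\in E+\mathbb R\mathbf 1$ and $y\in\ker A_{d'}$ then share at least $\varepsilon n/3$ indices where both exceed $c/\sqrt n$ in modulus. Thus
$$\sum_i|x_i||y_i|\ge\theta:=\varepsilon c^2/3. \tag{2.1}$$
With high probability we also have $|A_d\mathbf 1|^2\le(1-\varepsilon/2)n$. Then a unit vector $x=x_E+s\mathbf 1$ with $x_E\in E$ has $|x_E|\le\sqrt{2/\varepsilon}$. Put $\tau=\theta/(5+\sqrt{2/\varepsilon})$.

(a) Suppose $y\in\mathcal K_k$ and $|A_{d'}y|<\tau$. Then $y$ is within $2\tau$ of a unit vector of $\ker A_{d'}$. Let $S$ be the set of its positive entries. Since $|S|\le\nu(A_d)$, there is a unit $x\in E+\mathbb R\mathbf 1$ with $x\ge0$ and $x_S=0$. By (2.1),
$$-x\cdot y=\sum_i x_i|y_i|\ge\theta-2\tau .$$
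But $|x\cdot y|=|x_E\cdot y|\le\tau\sqrt{2/\varepsilon}$, a contradiction.

(b) Take $y\in\mathcal K_k\cap\ker A_{d'}$, with positive set $S$. Suppose a unit vector $x\ge0$ with $x_S=0$ were within $\tau$ of $E+\mathbb R\mathbf 1$. Then (2.1) would give $-x\cdot y\ge\theta-2\tau$. But $y$ is orthogonal to $E+\mathbb R\mathbf 1$, so $|x\cdot y|\le\tau$, a contradiction.

Every point of the simplex $\{x\ge0:\ x_S=0,\ \sum x_i=\sqrt n\}$ has norm at least one. Its projection onto $\ker A_d\cap\mathbf 1^\perp$ is therefore a convex set at distance at least $\tau$ from the origin. Separation gives a unit $y'\in\ker A_d\cap\mathbf 1^\perp$ with $\sqrt n\,y'_i\le-\tau$ for all $i\notin S$. ∎

### 2.3 Proof of Theorems 1 and 2

Since $\nu$ depends only on the kernel, we may assume that $B$ has orthonormal rows. Then $BQ$ has the law of $A_d$. Given a set $\mathcal Y$ of unit vectors, let $\mathcal X$ consist of all pairs $(u,y)$ with $u\in\ker B$ a unit vector and $y\in\mathcal Y$. Then
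$$M(V)^2=1-\inf_{y\in\mathcal Y}|BVy|^2 .$$

We will use that, for every $\mathcal X$,
$$M(Q)-\mathbb EM(Q)\to0\quad\text{in probability, uniformly in }\mathcal X. \tag{2.2}$$
Indeed, $M$ is 1-Lipschitz in the Hilbert–Schmidt norm, so its variance on each component of $O(n)$ is $O(1/n)$. Multiplication by the reflection $I-2ww^\top$, with $w$ an independent uniform unit vector, exchanges the components. It lowers the mean of $M$ by at most $2/n$, as one sees by keeping the same $(u,v)$. So the two component means differ by at most $2/n$.

*Lower bound.* Let $k=\nu_*(d-\lceil\varepsilon n\rceil,n)$. We may assume $k\ge1$, and we take $\mathcal Y=\mathcal K_k$. By Lemma 2.3(a), $M(Q)\le1-\tau^2/2$ with probability at least $1/2-o(1)$. By (2.2) and Theorem 3, for $L\ge L_0$ we have $M(U_L)\le1-\tau^2/4$ with high probability. On this event,
$$|Ay|\ge\tau/2\quad\text{for all }y\in\mathcal K_k. \tag{2.3}$$
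In particular, $\nu(A)\ge k$.

*Upper bound.* Let $k=\nu_*(d+\lceil\varepsilon n\rceil,n)+1$ and $\mathcal Y=\mathcal K_k^\tau$. By Lemma 2.3(b), $M(Q)=1$ with probability at least $1/2-o(1)$. Let $P$ be the orthoprojector onto $\ker A$, and fix a small $\sigma>0$. By (2.2) and Theorem 3, for large $L_0$ there is with high probability a $y\in\mathcal K_k^\tau$ with $|y-Py|\le\sigma$.

The choice $\mathcal Y=\{\mathbf 1/\sqrt n\}$ similarly gives $|P\mathbf 1|^2\ge(1-\delta)n/4$. The vector
$$y'=Py-\frac{\mathbf 1\cdot Py}{|P\mathbf 1|^2}\,P\mathbf 1$$
lies in $\ker A\cap\mathbf 1^\perp$, and $|y'-y|\le C_\delta\sigma$. It has at most $k+(C_\delta\sigma/\tau)^2n$ positive entries. For small $\sigma$ it is nonzero and this count is at most $k+\varepsilon n$. This proves Theorem 2.

For Theorem 1, use Lemma 2.1 to choose $\varepsilon$ with $\kappa(\delta-2\varepsilon)>\rho\delta$. Then $\nu_*(d-\lceil\varepsilon n\rceil,n)\ge\lfloor\rho d\rfloor+1$ for large $n$, which gives (1.1). The vector $x_0-x$ in (1.3) has sum zero and at most $\lfloor\rho d\rfloor+1$ positive entries. So (2.3) gives (1.3), with $\tau/2$ in place of $\tau$. ∎

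The constant $\rho_*$ is sharp here too. Suppose $H_n$ is given for all $n$ and $\rho>\rho_*(\delta)$. Choose $\varepsilon$ with $\kappa(\delta+2\varepsilon)+\varepsilon<\rho\delta$. By Theorem 2, for all sufficiently large $L$ the probability in (1.1) tends to zero along a subsequence.

## 3 Properties of the Iterated Transform

For $\alpha\in(0,1)$, call a vector *$\alpha$-sparse* if it has at most $\alpha n$ nonzeros. Put
$$\|y\|_{(\alpha)}=\max_{|S|\le\alpha n}|y_S| .$$
All estimates in this section are uniform over $H$ obeying (1.2).

### 3.1 Splitting a Sparse Vector

A sparse vector may have a concentrated transform. The next lemma splits it into two parts, one spread by $H^\top$ and the other by $H\Sigma$. The proof lets a few greedily chosen coordinates determine a short list of exceptional ones, in the spirit of Kleitman and Winston [17].

**Lemma 3.1.** *There are absolute constants $\alpha_0,C>0$ such that the following holds for fixed $\alpha\le\alpha_0$ and a uniform signed permutation $\Sigma$. With high probability, every $\alpha$-sparse $b$ can be written as $b=b'+b''$, with $b_i'b_i''\ge0$ for all $i$ and*
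$$\|H^\top b'\|_{(\alpha)}+\|H\Sigma b''\|_{(\alpha)}\le CK\alpha^{1/16}|b| .$$

*Proof.* It suffices to show that, with high probability, every $\alpha$-sparse unit vector $b$ admits vectors $b',b''$ with disjoint supports, with each entry between $0$ and the corresponding $b_i$, and with
$$|b'+b''|\ge\tfrac1{10},\qquad \|H^\top b'\|_{(\alpha)},\ \|H\Sigma b''\|_{(\alpha)}\le5K\alpha^{1/16}. \tag{3.1}$$
The remainder $b-b'-b''$ is then $\alpha$-sparse, agrees in sign with $b$, and has squared norm at most $0.99$. Repeating on the remainder and summing a geometric series proves the lemma.

*A potential.* Put $R=2K\alpha^{-1/16}$, $H_1=H^\top$ and $H_2=H$. For $s=1,2$ define
$$\Phi_s(z)=\sum_l\big(|(H_sz)_l|-R/\sqrt n\big)_+^2 .$$
For $|z|\le1$ we have $|\nabla\Phi_s(z)|\le2$. With $N_m=m^{3/4}n^{1/4}$, the list
$$\Lambda_{s,m}(z)=\{i:\ |\partial_i\Phi_s(z)|>2/\sqrt{N_m}\}$$
therefore has at most $N_m$ elements.

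If $|z|\le1$, $|t|\le1$ and $i\notin\Lambda_{s,m}(z)$, then
$$\Phi_s(z+te_i)\le\Phi_s(z)+\frac{2|t|}{\sqrt{N_m}}+\frac{4K^2t^2}{R^2}. \tag{3.2}$$
To check the last term, note that each coordinate of $H_sz$ moves by at most $K|t|/\sqrt n\le R/(2\sqrt n)$. So only indices $l$ with $|(H_sz)_l|\ge R/(2\sqrt n)$ contribute to the Taylor remainder. There are at most $4n/R^2$ of these, and each contributes at most $K^2t^2/n$.

*The good event.* We consider pairs $(z_1,z_2)$ built from $(0,0)$ in steps $m=1,2,\dots$. If $2^j\le m<2^{j+1}$, step $m$ adds $\pm t_j$ to a previously unused coordinate of one of the two vectors. Here $t_j\in[0,1]$ is a multiple of $4^{-j}/20$. Let $\mathcal Z_m$ be the set of all pairs with $|z_1|,|z_2|\le1$ obtainable in $m-1$ steps. This set does not depend on $\Sigma$.

A pair is determined by giving, for each $j$, the number $t_j$ and an unordered set of triples (vector, sign, coordinate). The size of that set is prescribed by $m$ and is at most $2^j$. Hence
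$$|\mathcal Z_m|\le\prod_{2^j\le m}21\cdot4^j\,(4en/2^j)^{2^j}\le(C_1n/m)^{2m}$$
with $C_1$ absolute.

Let $\pi$ be the permutation underlying $\Sigma$, so that $\Sigma e_i=\pm e_{\pi(i)}$. For fixed sets $\Lambda,\Lambda'$ of size at most $N_m$,
$$\mathrm{Prob}\{|\Lambda\cap\pi^{-1}\Lambda'|\ge8m\}\le\Big(\frac{eN_m^2}{8mn}\Big)^{8m}\le(m/n)^{4m}.$$
For small $\alpha_0$ we have $\sum_{m\le\alpha n}(C_1m/n)^{2m}\to0$. So with high probability
$$|\Lambda_{1,m}(z_1)\cap\pi^{-1}\Lambda_{2,m}(z_2)|<8m\quad\text{for all }m\le\alpha n,\ (z_1,z_2)\in\mathcal Z_m. \tag{3.3}$$

*The selection.* Assume (3.3). Let $b$ be an $\alpha$-sparse unit vector, with ordered moduli $b_1^*\ge b_2^*\ge\cdots$, extended by zeros. If its 18 largest entries carry at least half of $|b|^2$, take these as $b'$ and put $b''=0$. Then $\|H^\top b'\|_{(\alpha)}\le K\sqrt{18\alpha}$, and (3.1) holds.

Otherwise,
$$\sum_{j\ge0}2^j(b^*_{18\cdot2^j})^2\ge\frac1{18}\sum_{i\ge18}(b_i^*)^2\ge\frac1{36}.$$
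Let $t_j$ be $b^*_{18\cdot2^j}$ rounded down to a multiple of $4^{-j}/20$. Then
$$\Big(\sum_j2^jt_j^2\Big)^{1/2}\ge\frac16-\frac{\sqrt{8/7}}{20}>\frac1{10}. \tag{3.4}$$

Start from $b'=b''=0$. Perform the steps $m\in[2^j,2^{j+1})$ for all $j$ with $18\cdot2^j\le\alpha n$; the other $t_j$ vanish. Before step $m$, the pair $(z_1,z_2)=(b',\Sigma b'')$ lies in $\mathcal Z_m$. By (3.3), among the $9m$ largest entries of $b$ there is an unused index $i$ such that
$$i\notin\Lambda_{1,m}(z_1)\quad\text{or}\quad\pi(i)\notin\Lambda_{2,m}(z_2).$$
Since $9m<18\cdot2^j$, we have $|b_i|\ge t_j$. Add $\operatorname{sign}(b_i)\,t_je_i$ to $b'$ in the first case, and to $b''$ otherwise.

At the end, (3.4) gives $|b'+b''|\ge1/10$. The squares of the increments sum to at most one. So (3.2) and the Cauchy–Schwarz inequality give
$$\Phi_s(z_s)\le2\Big(\sum_{m\le\alpha n}N_m^{-1}\Big)^{1/2}+\frac{4K^2}{R^2}\le5\alpha^{1/8}.$$
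Finally, $\|H_sz_s\|_{(\alpha)}\le R\sqrt\alpha+\Phi_s(z_s)^{1/2}\le5K\alpha^{1/16}$. This proves (3.1). ∎

### 3.2 An Uncertainty Principle

**Lemma 3.2.** *For $r\ge2$ and $\eta\in(0,1)$ there is $\alpha=\alpha(r,\eta,K)>0$ such that, with high probability, $|u^\top U_rv|\le\eta$ for all $\alpha$-sparse unit vectors $u,v$.*

*Proof.* We use induction on $r$, and prove the bound $6\eta$, which suffices. First choose $\alpha_1>0$ as follows. If $r=2$, require $\alpha_1\le\alpha_0$ and $CK\alpha_1^{1/16}\le\eta^2$ in Lemma 3.1. If $r\ge3$, take $\alpha_1=\alpha(r-1,\eta,K)$.

Let $\alpha\le\alpha_1$. Let $\mathcal N$ be a union of $1/4$-nets of the unit spheres on all supports of size $\lfloor\alpha n\rfloor$, with $|\mathcal N|\le(9e/\alpha)^{\alpha n}$. The supremum in the lemma is at most twice the maximum over $u,v\in\mathcal N$.

For $v\in\mathcal N$ write $U_{r-1}v=b+f$, where $b$ keeps the $\lfloor\alpha_1n\rfloor$ entries of largest modulus. Then $\|f\|_\infty\le(\alpha_1n)^{-1/2}$. Hoeffding's inequality for the signs of $\Sigma_r$ gives
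$$\mathrm{Prob}\{|u^\top H\Sigma_rf|>\eta\}\le2e^{-\eta^2\alpha_1n/2}.$$
For small $\alpha$, with high probability none of these events occurs for $u,v\in\mathcal N$.

It remains to bound $u^\top H\Sigma_rb$. If $r\ge3$, then $|b|\le\eta$ by induction. If $r=2$, split $b=b'+b''$ by Lemma 3.1, applied to $\Sigma_2$ and $\alpha_1$. Then $|u^\top H\Sigma_2b''|\le\eta^2$. Also, $b'$ is supported in the support of $b$, so
$$|b'|^2\le b'\cdot b=b'\cdot H\Sigma_1v\le\|H^\top b'\|_{(\alpha_1)}\le\eta^2 .$$
In both cases $|u^\top U_rv|\le3\eta$ on $\mathcal N\times\mathcal N$. ∎

### 3.3 Gaussian Coordinates in Most Rounds

For $y\in\mathbb R^n$ put
$$\varphi(y)=\frac1n\sum_{j}e^{\mathrm i\sqrt n\,y_j},\qquad \operatorname{err}(y)=\big|\varphi(y)-e^{-|y|^2/2}\big| .$$
The function $\operatorname{err}$ is 2-Lipschitz and bounded by 2. Cherapanamjeri and Nelson [10] proved a uniform approximation of the following kind for polylogarithmically many independent Hadamard blocks with Gaussian diagonals. Here we need a bounded number of successive rounds.

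**Lemma 3.3.** *For $R\ge1$ and $\eta>0$ there is $L_1(R,\eta,K)$ such that, with high probability uniformly in $L\ge L_1$,*
$$\sup_{|v|\le R}\ \frac1L\sum_{\ell=0}^{L-1}\operatorname{err}(U_\ell v)\le\eta. \tag{3.5}$$

*Proof.* Fix a large integer $J$ and a small $\gamma>0$.

*Large entries.* Choose $\alpha$ so that Lemma 3.2 holds with bound $1/J$ for $r=2,4,\dots,2J$. Call $\ell$ *good* if this bound holds for every $U_{\ell+2j}U_{\ell+2j'}^\top$ with $0\le j'<j<J$. By Markov's inequality, with high probability at most $L/J$ of the indices $\ell<L$ are not good.

Let $\ell$ be good and let $v$ be any unit vector. Write $\|U_{\ell+2j}v\|_{(\alpha)}=s_j\cdot v$, where $U_{\ell+2j}s_j$ is an $\alpha$-sparse unit vector. The Gram matrix of $s_0,\dots,s_{J-1}$ has norm at most 2. Hence $\sum_{j<J}\|U_{\ell+2j}v\|_{(\alpha)}^2\le2$. Averaging over $\ell$ gives, for $L\ge2J^2$ and all unit $v$,
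$$\frac1L\sum_{\ell<L}\|U_\ell v\|_{(\alpha)}^2\le\frac2J+\frac1J+\frac{2J}L\le\frac4J. \tag{3.6}$$

*One round.* Let $f$ be fixed, with $|f|\le R$ and $\|f\|_\infty\le R/\sqrt{\alpha n}$. We claim that for large $n$,
$$\mathrm{Prob}\{\operatorname{err}(H\Sigma f)>\gamma\}\le e^{-cn},\qquad c=c(\alpha,\gamma,R,K)>0. \tag{3.7}$$
Write $\Sigma f=(\epsilon_i\tilde f_i)_i$, where $\tilde f$ is the permuted vector and the $\epsilon_i$ are independent signs. Each variance $\sigma_j^2=n\sum_iH_{ji}^2\tilde f_i^2$ has mean $|f|^2$, and changes by $O(1/n)$ under a transposition. By the bounded-differences inequality for permutations, all the $\sigma_j^2$ are within $\gamma/4$ of $|f|^2$, except with exponentially small probability. Averaging over the signs gives
$$\mathbb E_\epsilon\, e^{\mathrm i\sqrt n(H\Sigma f)_j}=\prod_i\cos(\sqrt nH_{ji}\tilde f_i)=e^{-\sigma_j^2/2}+o(1).$$

For concentration over the signs we use Talagrand's inequality. A convex $\lambda$-Lipschitz function on $[-1,1]^n$, evaluated at independent signs, deviates from its mean by $t$ with probability at most $Ce^{-ct^2/\lambda^2}$. Both $\operatorname{Re}\varphi(y)+|y|^2/2$ and $\operatorname{Im}\varphi(y)+|y|^2/2$ are convex in $y$. As functions of $\epsilon$, with $y=H(\epsilon_i\tilde f_i)_i$, they have $\lambda\le(1+R)\|f\|_\infty$. The term $|y|^2$ is constant on sign vectors. This proves (3.7).

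*All vectors.* Fix $v$ with $|v|\le R$. Let $f_\ell$ be $U_\ell v$ with its $\lfloor\alpha n\rfloor$ entries of largest modulus set to zero. Apply (3.7) conditionally, round by round. The probability that $\operatorname{err}(H\Sigma_{\ell+1}f_\ell)>\gamma$ for at least $\gamma L$ indices $\ell<L$ is at most $2^Le^{-c\gamma nL}$. For $L\ge L_1$ this can be summed over a $\gamma$-net of the ball, of size at most $(3R/\gamma)^n$.

We also have
$$\operatorname{err}(U_{\ell+1}v)\le\operatorname{err}(H\Sigma_{\ell+1}f_\ell)+2\|U_\ell v\|_{(\alpha)} .$$
With (3.6), this bounds the left side of (3.5) by $2/L+5\gamma+4R/\sqrt J$, with high probability. Choose $J$ and $\gamma$, and then $L_1$, so that this is at most $\eta$. ∎

## 4 Proof of Theorem 3

We run Brownian motion on the orthogonal group, started at $U_L$. After a bounded time it is close to uniform in operator norm. We show that a smoothed version of $M$ has almost no drift along the way.

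### 4.1 Brownian Motion

Let $X_{ij}=e_ie_j^\top-e_je_i^\top$, and define the bi-invariant operator
$$\mathcal Lf(V)=\frac1n\sum_{i<j}\frac{d^2}{ds^2}f(Ve^{sX_{ij}})\Big|_{s=0}.$$
Let $W_t$ be the diffusion with generator $\mathcal L$ started at $I$, independent of the $\Sigma_\ell$.

**Lemma 4.1.** *For $\varepsilon>0$ there is $t=t(\varepsilon)$ such that $W_t$ can be coupled with a uniform $Q'\in SO(n)$ so that $\|W_t-Q'\|_{\rm op}\le\varepsilon$ with high probability.*

*Proof.* In the metric making the $X_{ij}$ orthonormal, $SO(n)$ has Ricci curvature $(n-2)/2$ and diameter at most $\pi\sqrt{n/2}$. If the Ricci curvature is at least $c$, the heat semigroup $e^{s\Delta}$ contracts the $L^\infty$-Wasserstein distance by the factor $e^{-cs}$ [22]. So for $n\ge4$ there is a coupling with
$$\|W_t-Q'\|_{\rm HS}\le\pi\sqrt n\,e^{-t/4}.$$

For $V\in SO(n)$ let $0\le\theta_1(V)\le\dots\le\theta_{\lfloor n/2\rfloor}(V)\le\pi$ be its rotation angles. The Hoffman–Wielandt inequality, applied to the symmetric parts, gives
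$$\sum_j\big(\cos\theta_j(W_t)-\cos\theta_j(Q')\big)^2\le\pi^2ne^{-t/2}.$$
The empirical spectral measure of $Q'$ converges in probability to the uniform law on the circle [19]. Hence $\max_j|\theta_j(Q')-2\pi j/n|\to0$ in probability.

By monotonicity, a gap larger than $\varepsilon$ between the two sequences of angles at one index forces a gap of $\varepsilon/2$ at $c_\varepsilon n$ indices. For large $t$ this contradicts the last display. So with high probability all the angles agree within $\varepsilon$.

Both laws are invariant under conjugation by $O(n)$. Conjugating the two block-diagonal normal forms by one independent uniform orthogonal matrix gives the required coupling. ∎

### 4.2 The Drift

For a finite set $\mathcal X$ of pairs of unit vectors and $\beta\ge1$, put
$$F(V)=\frac1{\beta n}\log\Big(\frac1{|\mathcal X|}\sum_{(u,v)\in\mathcal X}e^{\beta n\,u^\top Vv}\Big)\in[-1,1].$$
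Let $\langle\cdot\rangle$ denote the average over $\mathcal X$ with weights proportional to $e^{\beta n u^\top Vv}$. Write $p=V^\top u$, and use primes for an independent sample. Define
$$D(V)=-\langle p\cdot v\rangle+\beta\big\langle1-(p\cdot v)^2-(p\cdot p')(v\cdot v')+(p\cdot v')(p'\cdot v)\big\rangle .$$
We have $\sum_{i<j}X_{ij}^2=-(n-1)I$ and
$$\sum_{i<j}(p^\top X_{ij}v)(p'^\top X_{ij}v')=(p\cdot p')(v\cdot v')-(p\cdot v')(p'\cdot v).$$
Differentiating twice therefore gives, for real $\lambda$,
$$\big|\mathcal Le^{\lambda F}-\lambda De^{\lambda F}\big|\le\frac{|\lambda|+\lambda^2}{n}\,e^{\lambda F}. \tag{4.1}$$

**Lemma 4.2.** *For $\beta\ge1$ and $\eta>0$ there is $L_0(\beta,\eta,K)$ with the following property. For each real $\lambda$ and all sufficiently large $n$,*
$$\big|\mathbb E\,D(WU_L)e^{\lambda F(WU_L)}\big|\le\eta\,\mathbb E\,e^{\lambda F(WU_L)}$$
*for all $L\ge L_0$, all $H$ obeying (1.2), all finite $\mathcal X$ and all fixed $W\in O(n)$.*

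The proof uses an exchangeable pair, as in Stein's method [23], and an invariance under reweighting that resembles stochastic stability [4]. Changing one sign gives an exact reflection symmetry. Lemma 3.3 gives an approximate rotation symmetry. Together they generate a continuous symmetry, and its derivative is the drift.

*Proof.* Suppose the lemma fails. Then for each integer $h$ there are $\lambda_h$ and arbitrarily large $n$ at which the inequality fails, with some $L\ge L_1(h,1/h,K)$. Write $V=WU_L$. Let $\tilde{\mathbb P}$ be the law with density proportional to $e^{\lambda_hF(V)}$, so that $|\tilde{\mathbb E}D(V)|>\eta$.

This density is at most $e^{2|\lambda_h|}$. We can therefore choose $n=n_h\to\infty$ so fast that:

- (3.5), with parameters $(h,1/h)$, has $\tilde{\mathbb P}$-probability tending to one;
- $|\lambda_h|e^{2|\lambda_h|}/n_h\to0$.

We show that $\tilde{\mathbb E}D(V)\to0$ along a subsequence, which is a contradiction.

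*Step 1: a random measure.* Independently of the $\Sigma$'s, choose $\ell$ uniformly in $\{0,\dots,L-1\}$ and a uniform pair of distinct indices $i,j$. Put $w_1=U_\ell^\top e_i$ and $w_2=U_\ell^\top e_j$. Let $\mu$ be the law under $\langle\cdot\rangle$ of $z=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^2$, where
$$\xi=\sqrt n\,(w_1\cdot p,\ w_2\cdot p),\qquad\zeta=\sqrt n\,(w_1\cdot v,\ w_2\cdot v).$$
Define $\mu^{G}$ in the same way, with $\sqrt n\,w_1$ and $\sqrt n\,w_2$ replaced by independent standard Gaussian vectors. Both random measures have expected second moment 4 under $\tilde{\mathbb P}$, so their laws are tight. Pass to a subsequence on which both converge in law.

The two limits coincide. To see this, fix $t_1,\dots,t_r\in\mathbb R^4$. Using $r$ independent samples from $\langle\cdot\rangle$, we have
$$\prod_{s=1}^r\int e^{\mathrm it_s\cdot z}\,d\mu=\big\langle e^{\mathrm i\sqrt n(w_1\cdot y_1+w_2\cdot y_2)}\big\rangle .$$
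Here $y_1,y_2$ are linear combinations of the sampled vectors $p,v$, with norms bounded in terms of the $t_s$. Averaging the exponential over $i,j$ gives $\varphi(U_\ell y_1)\varphi(U_\ell y_2)+O(1/n)$. On the event (3.5), averaging over $\ell$ then gives
$$e^{-(|y_1|^2+|y_2|^2)/2}+o(1),$$
uniformly over the samples. The main term is exactly what $\mu^G$ gives. Expectations of these products determine the law of a random probability measure, so the limits agree.

Call the common limit law $\mathfrak P$. From $\mu^G$ it inherits two properties:

- it is invariant under pushing forward by $(\xi,\zeta)\mapsto(O\xi,O\zeta)$, for $O\in O(2)$;
- each of the four coordinates of $z$ is standard normal under the mean measure.

*Step 2: reflection.* For $S\in O(2)$ define $\mathcal T_S\mu$ by
$$\int f\,d(\mathcal T_S\mu)=\frac{\int f(S\xi,\zeta)\,e^{\beta(S\xi-\xi)\cdot\zeta}\,d\mu}{\int e^{\beta(S\xi-\xi)\cdot\zeta}\,d\mu},$$
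whenever the denominator is finite. Then $\mathcal T_S\mathcal T_{S'}=\mathcal T_{SS'}$ wherever the left side is defined.

Let $\iota$ replace $\Sigma_{\ell+1}$ by $\Sigma_{\ell+1}(I-2e_ie_i^\top)$. This is an involution that preserves the untilted law. It fixes $w_1,w_2$ and sends $V$ to $V(I-2w_1w_1^\top)$. Since $w_1\perp w_2$, with $S_0=\operatorname{diag}(-1,1)$ we get
$$\mu\circ\iota=\mathcal T_{S_0}\mu,\qquad F\circ\iota-F=\frac1{\beta n}\log\langle e^{-2\beta\xi_1\zeta_1}\rangle\ge-\frac2n\langle|\xi_1\zeta_1|\rangle .$$
Under the untilted law, $F\circ\iota-F$ is symmetric and $\mathbb E\langle|\xi_1\zeta_1|\rangle\le1$. So $\mathbb E|F\circ\iota-F|\le4/n$. It follows that $\iota$ changes $\tilde{\mathbb P}$ by at most $4|\lambda_h|e^{2|\lambda_h|}/n_h=o(1)$ in total variation.

Along a further subsequence, $(\mu,\mu\circ\iota)$ therefore converges in law to a pair $(\mu,\mu')$ with both marginals equal to $\mathfrak P$. For $f$ continuous with compact support, write
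$$I_f(\mu)=\int f(S_0\xi,\zeta)\,e^{-2\beta\xi_1\zeta_1}\,d\mu .$$
The relations $I_g(\mu)\int f\,d\mu'=I_f(\mu)\int g\,d\mu'$, for all such $f,g$, define a weakly closed set of pairs. They hold before the limit, so they hold almost surely in the limit.

Choose $f\ge0$ with $\int f\,d\mu'>0$ and let $g$ increase to 1. This shows that the denominator of $\mathcal T_{S_0}\mu$ is finite. Doing the same for arbitrary $f$ gives $\mu'=\mathcal T_{S_0}\mu$. Thus $\mathcal T_{S_0}$ is defined $\mathfrak P$-almost everywhere and preserves $\mathfrak P$.

*Step 3: rotation.* Conjugating by the symmetries of Step 1 shows that $\mathcal T_S$ preserves $\mathfrak P$ for every reflection $S$. Composing two reflections shows the same for the rotation $S_\theta$ through any angle $\theta$. Put $\xi\wedge\zeta=\xi_1\zeta_2-\xi_2\zeta_1$. Then
$$\mathbb E_{\mathfrak P}\int\xi\wedge\zeta\ d(\mathcal T_{S_\theta}\mu)$$
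does not depend on $\theta$.

We may differentiate at $\theta=0$. Indeed, for $|\theta|\le1/(100\beta)$ the exponent in $\mathcal T_{S_\theta}$ has modulus at most $|z|^2/200$. Applying Jensen's inequality to the denominators bounds the derivative by
$$C_\beta\Big(\int(1+|z|^4)e^{|z|^2/200}\,d\mu\Big)^4 .$$
This is integrable, because the mean measure has standard normal coordinates.

At $\theta=0$, the derivative of $S_\theta\xi\cdot\zeta$ is $\xi\wedge\zeta$, and the derivative of $S_\theta\xi\wedge\zeta$ is $-\xi\cdot\zeta$. We obtain
$$\mathbb E_{\mathfrak P}\Psi(\mu)=0,\qquad\text{where}\quad\Psi(\mu)=\beta\operatorname{Var}_\mu(\xi\wedge\zeta)-\int\xi\cdot\zeta\,d\mu .$$

On the other hand, averaging over the two Gaussian vectors gives exactly $\tilde{\mathbb E}\Psi(\mu^G)=2\tilde{\mathbb E}D(V)$. Each moment of the mean measure of $\mu^G$ is bounded uniformly in $h$. By uniform integrability, $\tilde{\mathbb E}\Psi(\mu^G)\to\mathbb E_{\mathfrak P}\Psi=0$. This is the desired contradiction. ∎

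### 4.3 Combining the Estimates

Fix $\varepsilon\in(0,1)$ and put $\bar M=\mathbb EM(Q)$. Define $F$ using an $\varepsilon/16$-net of $\mathcal X$ of size at most $(C/\varepsilon)^{2n}$. For large $\beta=\beta(\varepsilon)$,
$$M-\varepsilon/4\le F\le M\quad\text{on }O(n).$$

Take $t>0$ from Lemma 4.1 with accuracy $\varepsilon/8$, the coupling being independent of $U_L$. Given $U_L$, the matrix $Q'U_L$ is uniform on one component of $O(n)$. So (2.2) gives $|F(W_tU_L)-\bar M|\le\varepsilon/2$ with high probability.

For fixed $\lambda$ let $G(s)=\mathbb E\,e^{\lambda(F(W_sU_L)-\bar M)}$. Since $F$ is bounded,
$$G(t)\le e^{|\lambda|\varepsilon/2}+o(1).$$
Take $L_0$ from Lemma 4.2 with $\eta=\varepsilon/(8t)$. This choice does not depend on $\lambda$. By (4.1), and by Lemma 4.2 applied conditionally on $W_s$,
$$|G'(s)|\le(|\lambda|\eta+o(1))\,G(s),\qquad0\le s\le t.$$
Therefore $G(0)\le e^{5|\lambda|\varepsilon/8}+o(1)$. Markov's inequality, for both signs of $\lambda$, gives
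$$\limsup_{n\to\infty}\mathrm{Prob}\{|F(U_L)-\bar M|>3\varepsilon/4\}\le2e^{-|\lambda|\varepsilon/8}.$$
All the error terms are uniform in $L\ge L_0$, $H$ and $\mathcal X$. Letting $|\lambda|\to\infty$ and using $|M-F|\le\varepsilon/4$ proves Theorem 3. ∎

## References

[1] F. Affentranger and R. Schneider. Random projections of regular simplices. *Discrete Comput. Geom.* 7 (1992).

[2] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39 (2009).

[3] N. Ailon and H. Rauhut. Fast and RIP-optimal transforms. *Discrete Comput. Geom.* 52 (2014).

[4] M. Aizenman and P. Contucci. On the stability of the quenched state in mean-field spin-glass models. *J. Stat. Phys.* 92 (1998).

[5] G. W. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* 255 (2014).

[6] M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25 (2015).

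[7] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proc. Allerton Conference* (2008).

[8] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *Proc. FOCS* (2019).

[9] H.-B. Chen and J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870 (2026).

[10] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *Proc. STOC* (2022).

[11] D. L. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. *Proc. Natl. Acad. Sci. USA* 102 (2005).

[12] D. L. Donoho and J. Tanner. Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. *Phil. Trans. R. Soc. A* 367 (2009).

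[13] R. Dudeja, S. Sen and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory* 70 (2024).

[14] B. Grünbaum. *Convex Polytopes*, 2nd ed. Springer, 2003.

[15] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Proc. SODA* (2016).

[16] V. Jain, N. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. *Ann. Appl. Probab.* 32 (2022).

[17] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41 (1982).

[18] M. Ledoux. *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[20] OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math (2026).

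[21] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7 (2018).

[22] M.-K. von Renesse and K.-T. Sturm. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.* 58 (2005).

[23] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[24] A. M. Vershik and P. V. Sporyshev. Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem. *Selecta Math. Soviet.* 11 (1992).
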